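# Exact variances of generalizability estimators with an estimated propensity score: The role of equal allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Buchanan and Cole (2021) showed that estimating the known propensity score of a trial cannot increase the asymptotic variance of five generalizability estimators. We determine how far this guarantee extends to actual variances. Treatment is assigned independently with probability $r$. The score is fitted by logistic regression with $q$ coefficients, and the known score is used if no fit exists. We find an explicit critical order $p_*(r)\in(1,2]$ for the moments of the fitted weights. Lower moments are at most $C^q$ for all covariate values and trial sizes. Higher moments can grow exponentially in the trial size, and we compute the worst-case exponent. The second moment is bounded if and only if $r=1/2$. When outcomes, outcome regressors and inverse sampling scores are bounded, and the estimator using the known score has mean squared error of the usual order, the asymptotic comparison extends to actual variances for four of the five estimators. For the Horvitz–Thompson estimator it extends under equal allocation. Under every other allocation, with all working models correct, adjusting for one log-normal covariate can make its variance grow exponentially.

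## 1 Introduction

### 1.1 The Efficiency Guarantee for Estimated Propensity Scores

Li, Buchanan and Cole (2021), hereafter LBC, generalized two AIDS Clinical Trials Group trials to target populations represented by separate cohorts. They used two inverse probability of sampling weighted estimators (IPSW1, IPSW2), a regression estimator (REG) and two doubly robust estimators (DR1, DR2). Their Proposition 1 states that fitting the known propensity score never increases the asymptotic variance. Their Proposition 2 states the same for enlarging the propensity model. They also caution that large models may be unstable in small trials.

Both propositions concern the variance of a limiting normal distribution. We ask whether they also describe the variance of the estimator itself, at least in large trials. Overlap is perfect in a trial and the propensity model is always correct, so one might expect that they do. Table 1 shows that the answer depends on the allocation ratio. It includes the common doubly robust estimator with an unweighted outcome regression, which we call DR0.

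**Table 1.** Does the asymptotic comparison extend to actual variances? The conditions are those of Propositions 3 and 4.

| Estimator | $r=1/2$ | $r\ne1/2$ |
|---|---|---|
| IPSW2, REG, DR1, DR2 | Yes | Yes |
| IPSW1, DR0 | Yes | No, the variance can grow exponentially |

### 1.2 Related Literature on Estimated Weights

The benefit of estimating a known score is classical (Rosenbaum, 1987; Robins et al., 1992; Hirano et al., 2003), and Zeng et al. (2021) study it in trials. The closest results on actual variances are those of Colnet et al. (2022) for generalizability and Herren and Hahn (2023) for treatment weighting. Both treat categorical covariates, where fitted scores are cell proportions and no weight exceeds the sample size. For logistic models, Su et al. (2023) give high-probability expansions under sub-Gaussian covariates. Such expansions leave out the rare events that can dominate a variance.

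Extreme weights are known to arise from weak overlap (Ma and Wang, 2020) and from misspecification (Kang and Schafer, 2007). Neither is present here. Robins et al. (2007) advocated bounded estimators and observed that weighted least squares can force the residual of a heavily weighted unit towards zero. We use that observation in Appendix 4.

Chardon et al. (2026) bound the logistic likelihood ratio uniformly over designs. We use their bound on the Shtarkov sum. Applied to the whole trial, it would leave a factor $n^{O(q)}$ in our moment bounds, which is too large for a variance comparison. Most of the work in our upper bound goes into removing all dependence on the trial size $n$. To our knowledge, neither the critical moment nor its dependence on the allocation ratio has been identified before.

## 2 Notation and Assumptions

The target population consists of $N$ independent and identically distributed individuals with covariates $Z$, potential outcomes $(Y^0,Y^1)$ and trial indicator $S$. The sampling score is $w(Z)=\mathbb P(S=1\mid Z)$. The trial participants are indexed $1,\dots,n$, with treatments $X_i$ and outcomes $Y_i=Y_i^{X_i}$. Covariates are also observed in a random cohort of $m$ non-participants.

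The propensity model uses a $q$-vector $W$, and the linear outcome model uses a vector $U$. Both are functions of $Z$ and include an intercept.

**Assumption 1 (Bernoulli Randomization).** Given all baseline data and potential outcomes, $X_1,\dots,X_n$ are independent Bernoulli$(r)$ variables, with $r\in(0,1)$ fixed.

**Assumption 2 (Boundedness).** The variables $Y^0,Y^1,U$ are bounded, and $\mathbb E(SUU^T)$ is positive definite. The sampling scores $\widehat w_i$ used in the analysis lie in $[w_0,1]$ for a constant $w_0>0$.

Assumption 2 allows a true or a truncated fitted sampling score. It places no restriction on the tails of $W$, and it is not used in Section 4.

Let $V=\{(W_i^T\beta)_{i\le n}:\beta\in\mathbb R^q\}$. This is a subspace of $\mathbb R^n$ of dimension at most $q$ containing the constants, and we call any such subspace a *design*. Put $\psi(x)=\log(1-r+re^x)$, so that $\psi'(x)=\operatorname{expit}(\operatorname{logit}r+x)$. For $z\in\mathbb R^n$, let $P_z$ be the law of independent Bernoulli$\{\psi'(z_i)\}$ variables:

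$$P_z(X)=P_0(X)\exp\sum_i\{z_iX_i-\psi(z_i)\}.$$

Thus $P_0$ is the randomization law. We write $P_{z_B}(X_B)$ for the marginal on an index set $B$, and apply scalar functions to vectors coordinatewise.

Let $\mathcal E$ be the set of assignments for which $P_z(X)$ has a maximizer $\eta=\eta(X)$ over $z\in V$. The maximizer is characterized by

$$\langle X-\psi'(\eta),u\rangle=0\qquad\text{for all }u\in V.\tag{2.1}$$

Off $\mathcal E$ we set $\eta=0$, which returns the known score. Our lower bounds use only assignments in $\mathcal E$, so they do not depend on this convention. The fitted and true treatment weights are

$$\widehat\omega_i=\frac{X_i}{\psi'(\eta_i)}+\frac{1-X_i}{1-\psi'(\eta_i)},\qquad \omega_i=\frac{X_i}{r}+\frac{1-X_i}{1-r}.$$

## 3 Estimators of the Population Average Treatment Effect

Each estimator is the difference between a treated-arm and a control-arm quantity. Within an arm, let $\widehat\alpha$ be the least squares coefficient of $Y$ on $U$ with weights $\widehat\omega_i$. Let $\bar U$ be the weighted mean of $U$ that gives weight $1$ to trial participants and $(N-n)/m$ to cohort members. With sums over the arm, the quantities used by LBC are

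$$\text{IPSW1: }\frac1N\sum\frac{\widehat\omega_iY_i}{\widehat w_i},\qquad \text{REG: }\bar U^T\widehat\alpha,\qquad \text{DR1: }\bar U^T\widehat\alpha+\frac1N\sum\frac{\widehat\omega_i(Y_i-U_i^T\widehat\alpha)}{\widehat w_i}.$$

IPSW2 and DR2 replace the divisor $N$ by $\sum\widehat\omega_i/\widehat w_i$. DR0 is DR1 with the ordinary least squares coefficient $\widetilde\alpha$ in place of $\widehat\alpha$. We write $\widehat\Delta$ for any of these estimators, and $\widetilde\Delta$ for its version with $\omega_i$ in place of $\widehat\omega_i$.

Empty arms and singular regressions need a convention. Let $\mathcal G$ be the event that $N^{-1}\sum U_iU_i^T\succeq\lambda I$ in both arms, where $\lambda>0$ is fixed below the eigenvalues of the two limits. Off $\mathcal G$, both versions of every estimator other than IPSW1 are set to zero. This happens with exponentially small probability.

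## 4 Moments of the Estimated Weights

In this section the design is fixed and expectations are over the randomization. Define

$$M_p(n,q)=\sup_V\mathbb E\max_i\widehat\omega_i^{\,p},\qquad d_p(x)=px\psi'(x)-\psi(px),$$

$$p_*(r)=\sup\{p\ge1:d_p(x)\ge0\text{ for all }x\in\mathbb R\}.$$

**Proposition 1.** *We have $1<p_*(r)\le2$, with equality if and only if $r=1/2$. Under Assumption 1, the following hold.*

*(a) If $1\le p<p_*(r)$, or if $r=1/2$ and $p=2$, then $M_p(n,q)\le C^q$ for all $n$ and $q$, where $C$ depends only on $p$ and $r$.*

*(b) If $p>p_*(r)$ and $2\le q=o(n)$, then $M_p(n,q)=\exp\{n\Lambda_p(r)+o(n)\}$, where*

$$\Lambda_p(r)=\min_{a\in\mathbb R}\ \sup_{x\in\mathbb R}\{\psi(px+a)-(px+a)\psi'(x)\}>0.$$

*(c) If $r=1/2$, $q\ge3$ and $n\ge6q$, then $M_2(n,q)\ge\frac14(69/64)^{q-2}$.*

The worst-case second moment is therefore exponential in the number of coefficients under equal allocation. Under any other allocation it is exponential in the number of participants. Numerically, $p_*(1/3)\approx1.98$ and $p_*(1/10)\approx1.85$.

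The source of the threshold is an identity. Taking $u=\eta$ in (2.1) gives

$$P_0(X)=e^{-R(\eta)}P_{p\eta}(X),\qquad R(\eta)=\sum_id_p(\eta_i),\qquad X\in\mathcal E.\tag{4.1}$$

Multiplying by $\widehat\omega_i^{\,p}$ cancels the $i$th factor of $P_{p\eta}$ up to a constant, so the sign of $d_p$ is decisive. At $p=2$ the quadratic term of $d_p$ vanishes and

$$d_2(x)=-\tfrac13r(1-r)(1-2r)x^3+O(x^4).\tag{4.2}$$

This changes sign unless $r=1/2$.

The next result shows that the failure is always due to a single weight. Let $A=A(\eta)=\{i:|\eta_i|>1/2\}$ and $G=\sum_{i\notin A}\eta_i^2$.

**Proposition 2.** *Under Assumption 1, there is a constant $C$ depending only on $r$ such that, for every design,*

$$\mathbb E\,G^2\le Cq^2,\qquad \mathbb E\sum_{i,j\in A,\ i\ne j}\widehat\omega_i\widehat\omega_j\le C^q.$$

The proofs are in Appendices 1 to 3.

## 5 Efficiency Comparisons for Actual Variances

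We now fix the population law and the working models, and let $N\to\infty$.

### 5.1 When the Guarantee Extends

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. Consider IPSW2, REG, DR1 or DR2 with any $r$, or IPSW1 or DR0 with $r=1/2$. Then $N(\widehat\Delta-\widetilde\Delta)^2$ is uniformly integrable, whatever the distribution of $W$.*

*Suppose also that, for some constant $\Delta^*$, the pair $\sqrt N(\widetilde\Delta-\Delta^*,\widehat\Delta-\Delta^*)$ has a centered normal limit with variances $(\sigma^2,\tau^2)$, and that $\mathbb E(\widetilde\Delta-\Delta^*)^2=O(1/N)$. Then*

$$N\{\mathbb V(\widehat\Delta)-\mathbb V(\widetilde\Delta)\}\to\tau^2-\sigma^2.$$

The joint normal limit is the usual conclusion of the estimating equation theory that LBC use to show $\tau^2\le\sigma^2$. The mean squared error condition concerns only the estimator with the known score. Under these conditions, a strict asymptotic gain is a strict gain in actual variance for all large $N$. Applying the result to two nested propensity models and subtracting extends Proposition 2 of LBC in the same way.

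### 5.2 A Counterexample Under Unequal Allocation

Let $Z_1,Y^0,Y^1$ be Bernoulli$(1/2)$ and let $Z_2$ be standard log-normal, all independent. Trial participation has probability $w(Z)=(1+Z_1)/4$ given these variables. Each non-participant enters the cohort with a fixed positive probability.

Take $U=1$. For $\widehat w$, take either the true score or the weighted logistic fit of LBC on $(1,Z_1)$, truncated below at $1/8$ and set to $1$ if undefined. All working models are correct, and Assumption 2 holds.

**Proposition 4.** *In this population, under Assumption 1, consider IPSW1 or DR0.*

*(a) With the known propensity score, or with $W=1$, the variance is $O(1/N)$ for every $r$.*

*(b) With $W=(1,Z_2)^T$, the variance is $O(1/N)$ if $r=1/2$. If $r\ne1/2$, it is at least $e^{cN}$ for some $c>0$ and all large $N$.*

The covariate $Z_2$ has moments of every order. Since $\max_iZ_{2i}=o_p(\sqrt N)$, the usual linearization and the asymptotic comparison of LBC remain valid. Nevertheless, both of their propositions fail for actual variances. Propositions 3 and 4 are proved in Appendix 4.

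## 6 Discussion

The trials analyzed by LBC had $r=1/2$. This is the only allocation at which the fitted weights have a second moment bounded over all designs and trial sizes. Even there, no higher moment is bounded, and the bound must grow exponentially with $q$.

LBC weight their outcome regression by the fitted treatment weights, although consistency does not require it. In the population of Section 5.2 with $r\neq1/2$, this choice separates a variance of order $1/N$ for DR1 from an exponentially large variance for DR0. The proof of Proposition 3 also shows how to repair IPSW1 and DR0. It suffices to reset the largest fitted weight to its true value.

Our results have several limitations. The exponential variance comes from exponentially rare assignments, so it does not affect the asymptotic coverage of Wald intervals and would usually be missed by simulation. The constants in the upper bounds are not optimized and give no useful numerical guarantee for a small trial. We have not decided boundedness at $p=p_*(r)$ for $r\ne1/2$, and we do not treat blocked or adaptive randomization.

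## Appendix 1: Preliminaries

In Appendices 1 to 3, the positive constants $c,C$ depend only on $p$ and $r$, and may change from line to line. We use four facts. In the first two, $k\ge q$ is an integer.

**(F1)** Up to $k$ affine functions on a space of dimension at most $q$ realize at most $\sum_{i\le q}2^i\binom ki\le(2ek/q)^q$ sign vectors with entries in $\{-,0,+\}$. This is the standard count of the faces of a hyperplane arrangement.

**(F2)** If $|J|\le k$, then $\sum_{\sigma\in\{0,1\}^J}\sup_{z\in V}P_{z_J}(\sigma)\le(ek/q)^q$. This is Lemma 2.2 of Chardon et al. (2026). The offset $\operatorname{logit}r$ is absorbed because $V$ contains the constants.

**(F3)** If $\Pi$ is an orthogonal projection of rank at most $q$, then $P_z[\|\Pi\{X-\psi'(z)\}\|\ge t]\le2^{q/2}e^{-t^2}$ for $t\ge0$. Indeed, for an independent standard normal vector $g$, Hoeffding's lemma gives

$$\mathbb Ee^{\|\Pi\{X-\psi'(z)\}\|^2}=\mathbb Ee^{\sqrt2\langle\Pi g,X-\psi'(z)\rangle}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{q/2}.$$

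**(F4)** For fixed $a$, we have $\widehat\omega_i^{\,p}\le C_a/P_{p\eta_i+a}(X_i)$. This follows from $(1+t)^p\le2^p(1+t^p)$.

**Lemma 1.** *We have $1<p_*\le2$, with equality exactly when $r=1/2$. If $1\le p<p_*$, then $d_p(x)\ge c\min(x^2,1)$. If $r=1/2$, then $d_2(x)\ge c\min(x^4,1)$.*

*Proof.* The quantity $d_1(x)$ is the Kullback–Leibler divergence of Bernoulli$\{\psi'(x)\}$ from Bernoulli$(r)$. Pinsker's inequality gives $d_1(x)\ge c\min(x^2,1)$. The function $d_2$ has finite limits at $\pm\infty$, so (4.2) gives $|d_2|\le Cd_1$.

Since $d_p(x)$ is concave in $p$, we have $d_p\ge(2-p)d_1+(p-1)d_2\ge0$ for $p$ slightly above $1$. Thus $p_*>1$. The expansion $d_p(x)=r(1-r)p(2-p)x^2/2+O(|x|^3)$ gives $p_*\le2$.

By continuity $d_{p_*}\ge0$. Hence (4.2) gives $p_*<2$ when $r\ne1/2$. Concavity also gives $d_p\ge d_1(p_*-p)/(p_*-1)$ for $1\le p<p_*$.

If $r=1/2$, then $d_2$ is even and $\psi'$ is strictly concave on $[0,\infty)$. For $x>0$,

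$$d_2(x)=\int_0^x\{2\psi'(x)-\psi'(x-s)-\psi'(x+s)\}\,ds>0.$$

Finally, $d_2(x)\sim x^4/24$ at zero and $d_2(x)\to\log2$ at infinity. ∎

## Appendix 2: Proofs of Propositions 1(a) and 2

Throughout this appendix, $(p,r)$ is as in Proposition 1(a). Put $\varphi(x)=\min(x^4,1)$, so that $d_p\ge c\varphi$. Lemma 2 confines the large coordinates of $\eta$ to a set whose size does not depend on $n$. Lemma 3 sums over the remaining coordinates.

**Lemma 2.** *For each $\theta>0$ there is a constant $C_\theta$ with the following property. Let $K\ge q$ be an integer, and let $Q$ be a finitely supported probability on $\{z\in V:\sum_j\varphi(z_j)\le K\}$. Then some set $J$ with $|J|\le C_\theta K$ satisfies $Q\{A(z)\subseteq J\}\ge e^{-\theta K}$.*

*Proof.* Let $h\ge2^{13}$ be an integer. Suppose that $A(z)\subseteq J$ almost surely, where $|J|\le h^{16}K$. We claim that some set $J'$ satisfies

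$$|J'|\le h^8K,\qquad Q\{A(z)\subseteq J'\}\ge h^{-33K/h}.\tag{A.1}$$

Put $\pi_j=\mathbb E_Q\varphi(z_j)$ and $H=\{j:\pi_j>h^{-7}\}$. Then $\sum_j\pi_j\le K$ and $|H|\le h^7K$. Draw $z^1,\dots,z^h$ independently from $Q$, and define

$$T=\Big\{j\in J:\Big|\sum_sz^s_j\Big|>\tfrac14\Big\},\qquad M=\Big(\bigcup_sA(z^s)\Big)\setminus(H\cup T).$$

Each $j\in T$ has $|z_j^s|>1/(4h)$ for some $s$. Hence $|T|\le h(4h)^4K$.

Each $j\in M$ has $|z_j^s|>1/2$ and $|z_j^{s'}|>1/(4h)$ for some $s\ne s'$. By independence and Markov's inequality,

$$\mathbb E|M|\le\sum_{j\notin H}h^2\cdot16\pi_j\cdot(4h)^4\pi_j\le2^{12}K/h\le K/2.$$

Thus $|M|\le K$ with probability at least $1/2$.

Since $\sum_sz^s\in V$, (F1) shows that $T$ takes at most $(4eh^{16}K/q)^q\le(4eh^{16})^K$ values. The set $J$ has at most $(eh^{16})^K$ subsets of size at most $K$. Some value $(T_0,M_0)$ of $(T,M)$ with $|M_0|\le K$ therefore has probability at least $h^{-33K}$.

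Take $J'=H\cup T_0\cup M_0$, which has at most $h^8K$ elements. When $(T,M)=(T_0,M_0)$, all $h$ sets $A(z^s)$ lie in $J'$. Hence $Q\{A(z)\subseteq J'\}^h\ge h^{-33K}$, proving (A.1).

Now put $h_i=h_0^{2^i}$, and start from $J=\{1,\dots,n\}$ with $i$ so large that $n\le h_i^{16}K$. Apply (A.1) with $h=h_i$, condition $Q$ on $\{A(z)\subseteq J'\}$, and repeat with $h_{i-1},\dots,h_0$. This is allowed because $h_i^8=h_{i-1}^{16}$. The final set has size at most $h_0^8K$. Under the original $Q$, it contains $A(z)$ with probability at least $\exp(-33K\sum_{i\ge0}h_i^{-1}\log h_i)$. This exceeds $e^{-\theta K}$ when $h_0$ is large. ∎

**Lemma 3.** *Let $k\ge q$ be an integer, let $|J|\le k$ and $B=J^c$, and fix $\sigma\in\{0,1\}^J$. Let $\mathcal A$ be the set of $X\in\mathcal E$ with $X_J=\sigma$, $A(\eta)\subseteq J$ and $R(\eta)\le k$. Then*

$$\sum_{X\in\mathcal A}P_{p\eta_B}(X_B)\le(Ck/q)^{3q}.$$

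*Proof.* Let $\Pi$ be the orthogonal projection onto $V_B=\{u_B:u\in V\}$, and put $\xi=\Pi\{X_B-\psi'(p\eta_B)\}$. Primes on $\eta$, $\xi$ and $v$ refer to a second assignment $X'$.

*Step 1.* We split $\mathcal A$ into at most $(2ek/q)^{2q}$ groups, within each of which

$$\delta:=\|\eta_B-\eta'_B\|\le C(\sqrt k+\|\xi\|+\|\xi'\|).\tag{A.2}$$

If $p<p_*$, Lemma 1 gives $\|\eta_B\|^2\le Ck$, and one group suffices.

Suppose then that $r=1/2$ and $p=2$. Choose $t>0$ so that $t\|\eta_J\|^2\le1$ on the finite set $\mathcal A$. Give $V$ the inner product $(u,u')_*=\langle u_B,u'_B\rangle+t\langle u_J,u'_J\rangle$, with norm $\|\cdot\|_*$.

For $X\in\mathcal A$, put $s_j=1\{\eta_j\ge0\}$ for $j\in J$. Define a cone $\mathcal C_s$ and a vector $v\in V$ by

$$\mathcal C_s=\{u\in V:(2s_j-1)u_j\ge0\text{ for }j\in J\},\qquad (v,u)_*=\sum_{j\in J}\{s_j-\psi'(\eta_j)\}u_j.$$

Then $\eta\in\mathcal C_s$, and $(v,u)_*\ge0$ for $u\in\mathcal C_s$. Also $(v,\eta)_*=\sum_{j\in J}|\eta_j|/(1+e^{|\eta_j|})\le k$.

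We replace $(\eta,v)$ by a nearby orthogonal pair, in the manner of Brøndsted and Rockafellar (1965). Let $\bar\eta$ be the projection of $\eta-v$ onto $\mathcal C_s$ in the norm $\|\cdot\|_*$, and let $\bar v=\bar\eta-\eta+v$. Projection onto a cone gives $(\bar v,u)_*\ge0$ on $\mathcal C_s$ and $(\bar v,\bar\eta)_*=0$. Since $\eta-\bar\eta=v-\bar v$,

$$\|\eta-\bar\eta\|_*^2=\|v-\bar v\|_*^2=(\eta-\bar\eta,v-\bar v)_*\le(\eta,v)_*\le k.\tag{A.3}$$

Group the assignments by the sign vectors of $\eta_J$ and $\bar\eta_J$. By (F1), there are at most $(2ek/q)^{2q}$ groups.

For $X,X'$ in one group, let $u=\bar\eta-\bar\eta'$. This vector vanishes at each $j\in J$ where $\bar\eta_j=0$. Hence $\bar\eta\pm\epsilon u\in\mathcal C_s$ for small $\epsilon$, and so $(\bar v,u)_*=0$. Likewise $(\bar v',u)_*=0$. By (A.3),

$$|(v-v',u)_*|\le2\sqrt k\,\|u\|_*,\qquad \|u-(\eta-\eta')\|_*\le2\sqrt k,\qquad\|u\|_*\le\delta+4\sqrt k.$$

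With $g(x)=\psi'(2x)-\psi'(x)$, equation (2.1) reads

$$\langle\xi,u_B\rangle+\langle g(\eta_B),u_B\rangle+(v,u)_*+\sum_{j\in J}(\sigma_j-s_j)u_j=0.$$

Subtract the same equation for $X'$, so that the last sum cancels. The coordinates of $\eta_B$ and $\eta'_B$ lie in $[-1/2,1/2]$, where $1/8\le2\psi''(1)-1/4\le g'\le1/2$. Therefore

$$\delta^2/8-\delta\sqrt k\le\langle g(\eta_B)-g(\eta'_B),u_B\rangle\le(\|\xi\|+\|\xi'\|+2\sqrt k)(\delta+4\sqrt k).$$

This implies (A.2).

*Step 2.* Fix a group and an integer $b\ge1$, and consider its members with $(b-1)\sqrt q\le\|\xi\|<b\sqrt q$. By (A.2), their vectors $p\eta_B$ lie in a ball of radius $Cb\sqrt k$ in $V_B$. This ball has a $\sqrt q$-net of size at most $(Cb\sqrt{k/q})^q$.

Let $z$ be a net point within $\sqrt q$ of $p\eta_B$. Since $\psi''\le1/4$, Taylor's theorem gives

$$\log P_z(X_B)\ge\log P_{p\eta_B}(X_B)-\|\xi\|\sqrt q-q/8,$$

and also $\|\Pi\{X_B-\psi'(z)\}\|\ge(b-2)\sqrt q$. Distinct members of $\mathcal A$ have distinct $X_B$. By (F3), the whole group contributes at most

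$$\sum_{b\ge1}\Big\{Cb\sqrt{k/q}\;e^{\,b+1-(b-2)_+^2}\Big\}^q\le(Ck/q)^{q/2}.$$

Multiplying by the number of groups proves the lemma. ∎

**Completion of the proofs.** Define a measure on $\mathcal E$ by

$$\mu(X)=P_0(X)\sum_{I\subseteq A(\eta),\ |I|\le2}\frac1{P_{p\eta_I}(X_I)},$$

where the empty set contributes $1$ to the sum. For integers $l\ge1$, let $\mathcal E_l=\{X\in\mathcal E:(l-1)q\le R(\eta)<lq\}$.

On $\mathcal E_l$ we have $\sum_j\varphi(\eta_j)\le Clq$. If $\mathcal E_l$ is nonempty, apply Lemma 2 with a small fixed $\theta$ to the law of $\eta$ under $\mu(\cdot\mid\mathcal E_l)$. This gives a set $J$ with $|J|\le k=Clq$, where $C$ may be taken to be an integer, such that

$$\mu(\mathcal E_l)\le e^{lq/2}\mu(\mathcal E_l\cap\{A\subseteq J\}).$$

By (4.1), the term of $\mu(X)$ indexed by $I$ is at most $e^{-(l-1)q}P_{p\eta_{J\setminus I}}(X_{J\setminus I})P_{p\eta_B}(X_B)$ on this event. Bound the middle factor by its supremum over $V$. Then sum over $X_B$ by Lemma 3, over $X_J$ by (F2), and over $I\subseteq J$. We obtain

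$$\mu(\mathcal E_l)\le e^{q-lq/2}\cdot4(k+1)^2(ek/q)^q(Ck/q)^{3q}\le(Ce^{-l/4})^q.\tag{A.4}$$

Hence $\mu(\mathcal E)\le C^q$. Weights outside $A$ are bounded, so (F4) gives Proposition 1(a). Taking $p=1$ and the terms with $|I|=2$ gives the second bound of Proposition 2.

For the first bound, keep $p=1$. Suppose that $X\in\mathcal E$ and $A\subseteq J$, and take $u=\eta$ in (2.1). For $j\in J$ we have $\eta_j\{X_j-\psi'(\eta_j)\}\le C$. For $j\in B$ we have $\eta_j\{\psi'(\eta_j)-r\}\ge c\eta_j^2$. Thus $c\|\eta_B\|^2\le\|\eta_B\|\,\|\Pi(X_B-r)\|+C|J|$, and

$$G\le\|\eta_B\|^2+|J|\le C\{\|\Pi(X_B-r)\|^2+|J|\}.\tag{A.5}$$

Let $\mathcal F=\{X\in\mathcal E:R(\eta)<lq,\ G>C_1lq\}$. If $\mathcal F$ is nonempty, Lemma 2 gives a set $J$ with $|J|\le Clq$ and $P_0(\mathcal F)\le e^{lq/2}P_0(\mathcal F\cap\{A\subseteq J\})$. For a large constant $C_1$, (A.5) forces $\|\Pi(X_B-r)\|^2\ge2lq$ on the last event. By (F3), $P_0(\mathcal F)\le e^{-lq}$.

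Since $P_0\le\mu$ on $\mathcal E$, (A.4) now gives $P_0(G>C_1lq)\le(Ce^{-l/4})^q$. Hence $G/q$ has an exponential tail uniformly in $q$, and $\mathbb EG^2\le Cq^2$. ∎

## Appendix 3: Proofs of Propositions 1(b) and 1(c)

Write $f(x,a)=\psi(px+a)-(px+a)\psi'(x)$. The next lemma combines one outlying covariate value with Cramér's exponential change of measure.

**Lemma 4.** *Let $p>1$, and let $L$ be a nonconstant random variable with finite variance. Let $a$ minimize $\mathbb Ef(L,a)$, and put $y=pL+a$. Then $\gamma=\mathbb E[L\{\psi'(y)-\psi'(L)\}]$ is positive.*

*Let $V=\operatorname{span}(1,x)$, where $|x_1|/n\to\gamma$ and the empirical laws of $x_2,\dots,x_n$ converge weakly to the law of $L$ with bounded second moments. Then for large $n$ there are sets $\mathcal F_n\subseteq\mathcal E$ with*

$$P_0(\mathcal F_n)\,e^{np\gamma}=\exp\{n\mathbb Ef(L,a)+o(n)\}.$$

*Uniformly on $\mathcal F_n$, we have $\widehat\omega_1=e^{n\gamma+o(n)}$, $\max_{j\ge2}\widehat\omega_j=e^{o(n)}$ and $n^{-1}\sum_jX_j\to\mathbb E\psi'(L)$.*

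*Proof.* The minimizer $a$ exists and solves $\mathbb E\psi'(y)=\mathbb E\psi'(L)$. Hence

$$(p-1)\gamma=\mathbb E[(y-L)\{\psi'(y)-\psi'(L)\}]>0,\qquad p\gamma=\mathbb E[y\{\psi'(y)-\psi'(L)\}].$$

Let $\mathcal F_n$ be the event that $X_1=1\{x_1<0\}$ and

$$\Big\|\sum_{j\ge2}(1,x_j)\{X_j-\psi'(px_j+a)\}\Big\|\le n^{3/4}.$$

By Chebyshev's inequality, the second condition has probability tending to one under $P_{px+a}$. When it holds, the log likelihood ratio of $P_{px+a}$ to $P_0$ on coordinates $2,\dots,n$ is $n\mathbb E\{y\psi'(y)-\psi(y)\}+o(n)$. Therefore

$$\log P_0(\mathcal F_n)=-n\mathbb E\{y\psi'(y)-\psi(y)\}+o(n).$$

Adding $np\gamma$ gives the stated identity.

For fixed $(b_0,b_1)$, the function $n^{-1}\log\{P_{b_0+b_1x}(X)/P_0(X)\}$ converges, uniformly over $X\in\mathcal F_n$, to

$$\mathbb E\{(b_0+b_1L)\psi'(y)-\psi(b_0+b_1L)\}-\gamma\max(b_1,0).$$

The last term comes from participant 1. The limit is strictly concave, and its gradient vanishes at $(0,1)$. Pointwise convergence of concave functions is locally uniform. The maximizer therefore exists for large $n$ and tends to $(0,1)$, uniformly on $\mathcal F_n$. The claims about the weights follow because $\max_{j\ge2}|x_j|=O(\sqrt n)$. ∎

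**Proof of Proposition 1(b).** The function $\sup_xf(x,a)$ is lower semicontinuous in $a$ and finite at $a=0$. It is at least $f(0,a)=\psi(a)-ra$, which diverges as $|a|\to\infty$. Its minimum $\Lambda_p$ is thus attained at some $a_0$.

*Positivity.* Since $f(-a_0/p,a_0)=0$, we have $\Lambda_p\ge0$. If $\Lambda_p=0$, then $x=-a_0/p$ maximizes $f(\cdot,a_0)$. The derivative there is $p\{r-\psi'(-a_0/p)\}$, so $a_0=0$. Then $d_p=-f(\cdot,0)\ge0$, contradicting $p>p_*$.

*Upper bound.* For $X\in\mathcal E$, take $u=p\eta+a_0$ in (2.1). This gives

$$P_0(X)=P_u(X)\exp\sum_jf(\eta_j,a_0)\le e^{n\Lambda_p}P_u(X).$$

By (F4) and (F2), $\mathbb E\widehat\omega_i^{\,p}\le C+Ce^{n\Lambda_p}(en/q)^q$. Sum over $i$, and note that $(en/q)^q=e^{o(n)}$.

*Lower bound.* Fix $t\in(0,\Lambda_p)$. The closed sets $\{a:f(x,a)\le t\}$, $x\in\mathbb R$, have empty intersection, and the set with $x=0$ is compact. So some finite set $F$ satisfies $\max_{x\in F}f(x,a)>t$ for all $a$.

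Because $f$ is convex in $a$, the minimax theorem gives a random variable $L$ on $F$ with $\mathbb Ef(L,a)\ge t$ for all $a$. It is nonconstant, since $f(x,(1-p)x)=-d_1(x)\le0$. Lemma 4 gives designs of dimension two with $\mathbb E\widehat\omega_1^{\,p}\ge e^{nt+o(n)}$. Let $t\uparrow\Lambda_p$. ∎

**Proof of Proposition 1(c).** Let $k$ be the odd member of $\{q-2,q-1\}$. Set participant 1 aside. Form $k$ blocks of six participants and a last block of the remaining $n-6k-1\ge5$.

Let $V$ consist of the vectors equal to $b_j$ on block $j$ and to $\sum_{j\le k}(-1)^{j+1}b_j$ at participant 1. It has dimension $k+1\le q$ and contains the constants. Since $r=1/2$, exchanging the arms and replacing $b_j$ by $-b_j$ in the even blocks preserves the law of the weights. We may therefore compute with all signs positive.

Let $T_j$ be the number treated in block $j$. Suppose that $X_1=0$, that $T_j\ge3$ for all $j\le k$, and that the last block contains both arms. By the intermediate value theorem, some $t\in(0,1)$ solves

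$$\frac t{1-t}=\prod_{j\le k}\frac{T_j-t}{6-T_j+t}.$$

Then (2.1) holds with fitted scores $t$ at participant 1, $(T_j-t)/6$ on block $j\le k$, and the treated proportion on the last block. Thus $\widehat\omega_1\ge t/(1-t)\ge\prod_{j\le k}(T_j-1)/(7-T_j)$. Moreover,

$$\mathbb E\Big[\Big(\frac{T_j-1}{7-T_j}\Big)^21\{T_j\ge3\}\Big]=\frac{5+15+24+25}{64}=\frac{69}{64}.$$

The conditions on $X_1$ and the last block have joint probability at least $1/4$. Independence completes the proof. ∎

## Appendix 4: Proofs of Propositions 3 and 4

Constants may now depend on the population law and the working models. We apply Propositions 1 and 2 conditionally on the baseline data.

**Proof of Proposition 3.** Let $i^*$ maximize $\widehat\omega_i$ over $A$, and choose it arbitrarily if $A$ is empty. Put

$$\Omega=\max_i\widehat\omega_i,\qquad\rho=\frac1N\sum_{i\ne i^*}|\widehat\omega_i-\omega_i|,\qquad\bar\rho=\frac1N\sum_i|\widehat\omega_i-\omega_i|\le\rho+\frac{C\Omega}N.$$

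For $i\notin A$ we have $|\widehat\omega_i-\omega_i|\le C|\eta_i|$. For $i\in A\setminus\{i^*\}$ we have $|\widehat\omega_i-\omega_i|\le C\widehat\omega_i$ and $\widehat\omega_i^2\le\widehat\omega_i\widehat\omega_{i^*}$. Hence

$$N\rho^2\le CG+\frac CN\sum_{i,j\in A,\ i\ne j}\widehat\omega_i\widehat\omega_j.$$

By Proposition 2, the first term is bounded in $L^2$ and the second tends to zero in $L^1$. So $N\rho^2$ is uniformly integrable for every $r$.

For IPSW1 and DR0, $|\widehat\Delta-\widetilde\Delta|\le C\bar\rho$, since $\widetilde\alpha$ is bounded on $\mathcal G$. Uniform integrability follows whenever $\mathbb E\Omega^2$ is bounded. Proposition 1(a) gives this when $r=1/2$.

For the other four estimators, we claim that

$$|\widehat\Delta-\widetilde\Delta|\le C\{\rho+\min(1,\Omega/N)\}.\tag{A.6}$$

This suffices, because for $1<p<p_*$ we have $N\,\mathbb E\min(1,\Omega/N)^2\le N^{1-p}\mathbb E\Omega^p\to0$.

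To prove (A.6), work on $\mathcal G$ and within one arm. All weights are at least $1$. The weighted Gram matrices are therefore at least $N\lambda I$, and the denominators of IPSW2 and DR2 are at least $N\lambda$. The normal equations give

$$\widehat\alpha-\widetilde\alpha=\Big(\sum\widehat\omega_iU_iU_i^T\Big)^{-1}\sum(\widehat\omega_i-\omega_i)U_i(Y_i-U_i^T\widetilde\alpha)=O(\bar\rho).$$

If $\bar\rho\le1$, each of the four estimators thus changes by $O(\bar\rho)$, and (A.6) holds.

If $\bar\rho>1$, the expression in braces in (A.6) is bounded below. It is then enough to show that $|\widehat\Delta|\le C(1+\rho)$. IPSW2 is bounded. For the others, put $\epsilon_i=Y_i-U_i^T\widehat\alpha$. Comparing the weighted fit with the constant fit $Y_{i^*}$ gives

$$\sum\widehat\omega_i\epsilon_i^2\le C\sum_{i\ne i^*}\widehat\omega_i\le CN(1+\rho).$$

Consequently $\|\widehat\alpha\|^2\le C(1+\rho)$. By the Cauchy–Schwarz inequality, $\sum_{i\ne i^*}\widehat\omega_i|\epsilon_i|\le CN(1+\rho)$. If $i^*$ belongs to the arm, the intercept equation $\sum\widehat\omega_i\epsilon_i=0$ gives the same bound for $\widehat\omega_{i^*}|\epsilon_{i^*}|$. This bounds REG, DR1 and DR2, and proves (A.6).

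Finally, put $a_N=\sqrt N(\widetilde\Delta-\Delta^*)$ and $b_N=\sqrt N(\widehat\Delta-\widetilde\Delta)$. The sequence $a_N$ is bounded in $L^2$ and $b_N^2$ is uniformly integrable. Hence $a_N$, $b_N$ and $a_Nb_N$ are also uniformly integrable. Joint convergence in law gives

$$N\{\mathbb V(\widehat\Delta)-\mathbb V(\widetilde\Delta)\}=\mathbb V(b_N)+2\operatorname{Cov}(a_N,b_N)\to\tau^2-\sigma^2.\qquad∎$$

**Proof of Proposition 4.** *Upper bounds.* With both scores known, IPSW1 is an average of bounded independent variables. An arm of DR0 equals

$$\frac12+\frac1N\sum\frac{\omega_i(Y_i-1/2)}{w_i}+\Big(\widetilde\alpha-\frac12\Big)\Big(1-\frac1N\sum\frac{\omega_i}{w_i}\Big)$$

on $\mathcal G$, with $\widetilde\alpha\in[0,1]$. Both estimators therefore have mean squared error $O(1/N)$.

Outside an event of exponentially small probability, the two fitted values of $\widehat w$ are smooth functions of sample proportions. They have mean squared error $O(1/N)$, and $\widetilde\Delta$ is Lipschitz in them. So fitting the sampling score preserves the bound.

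The proof of Proposition 3 transfers the bound to $\widehat\Delta$ whenever $\mathbb E\Omega^2$ is bounded. This covers $r=1/2$. It also covers $W=1$, because then $\Omega\le CN$ and $A$ is empty outside an event of exponentially small probability.

*Lower bound.* Let $r\ne1/2$ and $p=2$. Put $L=\beta(Z_2-\mathbb EZ_2)$ and $\Phi(a)=\mathbb Ef(L,a)$. Since $d_2$ is bounded, the remainder in (4.2) is at most $Cx^4$ on the whole line. As $\beta\to0$,

$$\Phi(0)=\tfrac13r(1-r)(1-2r)\beta^3\,\mathbb E(Z_2-\mathbb EZ_2)^3+O(\beta^4).$$

Because $\mathbb EL=0$, we have $\Phi'(0)=\mathbb E\{\psi'(2L)-\psi'(L)\}=O(\beta^2)$. Also, $\Phi$ is convex, and $\Phi''\ge c$ on $[-1,1]$ for small $\beta$. Hence $\min\Phi=\Phi(0)-O(\beta^4)$.

The log-normal law has positive skewness, so $\min\Phi>0$ for small $\beta$ with the sign of $1-2r$. Fix such a $\beta$, small enough that $\frac38\min\{\mathbb E\psi'(L),1-\mathbb E\psi'(L)\}>\lambda$. Let $\gamma$ be as in Lemma 4.

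With probability tending to one, $|n/N-3/8|\le N^{-1/4}$. Given $n$, the values $x_i=\beta(Z_{2i}-\mathbb EZ_2)$ are independent copies of $L$. With probability tending to one, the empirical law of $x_2,\dots,x_n$ is within $o(1)$ of the law of $L$ and has a bounded second moment. Independently, the event $|x_1|\in[\gamma n,\gamma n+1]$ has probability $\exp\{-O(\log^2n)\}$.

Lemma 4 holds along every sequence of such designs, and hence uniformly over them. By the choice of $\beta$, the event $\mathcal G$ holds on $\mathcal F_n$ for large $N$.

Condition on everything except $Y_1$. With probability $1/2$ we have $Y_1=1$. With probability at least $1/2$ we have $|Y_1-\widetilde\alpha|\ge1/4$, because the arm of participant 1 has at least two members. Use the first event for IPSW1 and the second for DR0. On $\mathcal F_n$ they give

$$|\widehat\Delta|\ge\widehat\omega_1/(4N)-e^{o(n)}=e^{n\gamma+o(n)}.$$

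Therefore $\mathbb E\widehat\Delta^2\ge\exp\{\frac38N\min\Phi+o(N)\}$. On the other hand, $\mathbb E|\widehat\Delta|\le C\,\mathbb E\Omega\le C$ by Proposition 1(a) with $p=1$. The variance is thus at least $e^{cN}$ for all large $N$. ∎
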